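# Optimal approximation of priors for incomplete signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior learned from clean signals is typically reused in many restoration problems. For weak gaussian noise, the true prior is asymptotically the best one to use in maximum a posteriori (MAP) estimation, and score matching is the right way to approximate it. Here, we consider incomplete signals: only $k$ linear measurements of an $n$-dimensional signal are observed, and the prior is fixed before the measurement matrix is known. We ask how complex the prior must be for the MAP estimate to be nearly optimal, and answer this for gaussian mixtures. There are two cases. In the first, an exactly optimal prior exists. It is given by Tukey's depth if $k=1$, and by a family of ellipsoids if $k\ge2$. In the second, no prior is optimal, and the best prior of complexity $N$ misses the posterior mean by a distance of exact order $(\log N)^{-1/(n-k)}$, in probability. Polynomial exponential families attain this rate. The lower bound also covers histograms and rectifier networks of fixed depth, however they are estimated.

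## 1 Introduction

### 1.1 One prior for many restoration problems

Bayesian restoration separates the model of the signal from the model of its corruption. The prior is estimated once and then combined with whatever likelihood the application provides. The output is usually the MAP estimate, which requires no integration.

Hyvärinen (2008) proposed to judge an approximate prior by the restoration error of this estimate. For infinitesimal gaussian noise, he showed that the extra error due to the approximation is proportional to the score matching distance. The optimal prior is then the true one, and a model is as good as its approximation of the true score function.

His framework includes incomplete observations, but his analysis assumes that the restoration error is small. That assumption fails when some dimensions are not measured, because the prior alone determines the estimate in those dimensions.

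### 1.2 Posterior mode vs. posterior mean

Squared error is minimized by the posterior mean, so an optimal prior is one whose posterior mode equals the true posterior mean. With incomplete data the true prior can be a poor choice (Gribonval et al., 2012).

Gribonval (2011) showed that in gaussian denoising the posterior mean is the MAP estimate for a modified prior. Gribonval and Machart (2013) extended this to linear measurements, with a prior that depends on the measurement matrix and on the noise. Liu (2026) proved that the dependence on the noise level cannot in general be removed, even approximately. Liang et al. (2026) studied what a prior obtained from a denoiser selects in unmeasured directions. None of these works determines how well one prior can serve all measurement matrices.

### 1.3 Complexity of a nearly optimal prior

We ask how large a prior model has to be if its MAP estimates are to lie within $\varepsilon$ of the posterior mean.

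The answer is $\exp(\Theta(\varepsilon^{-d}))$, where $d$ is the number of missing dimensions, unless the signal distribution has a special geometric property. We identify that property exactly. When it holds, complexity $O(\varepsilon^{-2})$ is enough.

## 2 Optimality criterion

### 2.1 Data model

Fix $1\le k\le n-1$ and put $d=n-k$. We consider the following process.

1. A prior density $q$ on $\mathbb R^n$ is chosen, with full knowledge of the true density $p$.
2. A signal $s$ is drawn from $p$.
3. A $k\times n$ matrix $A$ with orthonormal rows is given, and $As$ is observed.
4. The estimate $\hat s$ is a maximizer of $q$ on $F=s+\ker A$.

Step 4 is MAP estimation without noise. A *flat* always means a $d$-dimensional affine subspace, and $\ker A$ is the *direction* of the flat $F$. We write $P_A$ for the distribution of $F$ when $A$ is fixed. We write $P$ for its distribution when $\ker A$ is uniformly random and independent of $s$, as it is for a gaussian measurement matrix.

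Throughout, **$p$ is a mixture of gaussian densities whose means and covariances range over a compact set, all the covariances being positive definite.** This includes every finite gaussian mixture, and every bounded signal perturbed by an arbitrarily small amount of gaussian noise.

### 2.2 Restoration error

The posterior mean is the centroid of $p$ on the observed flat:

$$M(F)=\int_F x\,p(x)\,dx\Big/\int_F p(x)\,dx. \tag{1}$$

Every estimator satisfies $\mathbb E|\hat s-s|^2=\mathbb E|M(F)-s|^2+\mathbb E|\hat s-M(F)|^2$. Only the last term depends on the prior, so we define

$$e_q(F)=\sup\{|x-M(F)| : x \text{ maximizes } q \text{ on } F\}, \tag{2}$$

with $e_q(F)=\infty$ if there is no maximizer. Ties count against the prior, since otherwise a flat prior could leave all the work to the tie-breaking rule. A Borel density $q$ is *optimal* if $e_q(F)=0$ for almost every $F$.

### 2.3 Complexity of a prior

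We say that $q$ has *complexity at most $N$* if, for every $\gamma>0$:

- the set $\{q\ge\gamma\}$ is compact;
- each of $\{q\ge\gamma\}$ and $\{q>\gamma\}$ is a Boolean combination of at most $N$ polynomial inequalities of degree at most $N$.

The coefficients can be arbitrary real numbers. The basic example is the exponential family $q\propto e^{-Q}$, where $Q$ is a polynomial of degree at most $N$ that tends to infinity. Histograms have complexity proportional to the number of bins per axis. If $Q$ is a rectifier (ReLU) network of fixed depth that tends to infinity, the complexity is polynomial in the number of units, for fixed $n$.

## 3 Rate of optimal approximation

### 3.1 Matching upper and lower bounds

The following theorem determines the best possible accuracy. Its two parts are proven in Appendices B and C.

**Theorem 1**

*(a) For every $\beta>0$ there is a constant $C$ with the following property. For all large $N$ there is a polynomial $Q$ of degree at most $N$, tending to infinity, such that $q\propto e^{-Q}$ satisfies*

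$$P_A\big(e_q>C(\log N)^{-1/d}\big)\le\beta\quad\text{for every }A. \tag{3}$$

*(b) Assume that no optimal prior exists. Then there is $c>0$ such that, for every $N\ge2$, every prior $q$ of complexity at most $N$ satisfies*

$$P\big(e_q>c(\log N)^{-1/d}\big)\ge c. \tag{4}$$

The constants may depend on $p$, $n$ and $k$. If the MAP estimate is unique, (4) implies that its mean squared error exceeds the minimum by at least $c^3(\log N)^{-2/d}$. This limitation belongs to the model. It applies whether the parameters are found by likelihood, by score matching, or by direct minimization of the restoration error on an infinite sample.

### 3.2 Relationship to projection theorems

The exponent can be explained informally as follows. In every ball of radius $\varepsilon$, a good prior must be large on a set that intercepts the flats whose centroid lies in the ball, and lets most other flats through. A flat crosses about $\varepsilon^{-d}$ wrong balls, so each set may intercept only a fraction $\varepsilon^d$ of the wrong flats. The smallest fraction available at complexity $N$ turns out to be of order $1/\log N$.

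Sets that are visible from some directions and almost invisible from others are classical. They are built from "Venetian blinds" (Davies, 1952), as in the theorem of Falconer (1986) on prescribed projections. Logarithmic lower bounds on projections come from the energy method (Kaufman, 1968; Mattila, 1990). We use both ideas. To obtain the exponent $1/d$, we nest the blinds along a tree of directions. For the lower bound, we show that any faster approximation forces the geometric conditions of the next section.

## 4 Case where an optimal prior exists

### 4.1 Geometric characterization

Let $t_\alpha(a)$ be the $\alpha$-quantile of $a^Ts$. The depth of a point $x$ (Tukey, 1975) is $\min_{|a|=1}\Pr(a^Ts\ge a^Tx)$.

Call the surface of an ellipsoid *floating* if, for every flat $F$ tangent to it, the point of contact is $M(F)$. The name refers to Dupin's floating bodies, which touch their tangent hyperplanes at the centroids. Their connection with depth is surveyed by Nagy et al. (2019).

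In Appendix D we prove the following.

**Theorem 2** *The following are equivalent.*

*(i) An optimal prior exists.*

*(ii) There is a bounded Borel function $Q$, not almost everywhere constant on any ball, such that $Q(M(F))\le Q(x)$ for almost every $F$ and almost every $x\in F$.*

*(iii) If $k=1$: the function $t_\alpha$ is convex for every $\alpha\in[1/2,1)$. If $k\ge2$: for some point $z$, the set $\mathbb R^n\setminus\{z\}$ is a disjoint union of nested floating ellipsoids surrounding $z$.*

*When these hold, an optimal prior is given by the normalized depth if $k=1$, and by a density with these ellipsoids as level sets if $k\ge2$. In both cases there is a point $z$ such that $M(F)=z$ for every flat through $z$.*

In this case the rate of approximation is polynomial, as shown in Appendix E.

**Theorem 3** *Assume that an optimal prior exists. For every $\beta>0$ there is $C$ such that, for all large $N$, some prior of complexity at most $N$ satisfies $P(e_q>CN^{-1/2})\le\beta$.*

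### 4.2 Examples

**Example 1** If $p$ is gaussian, $p$ itself is optimal for every $k$. If $p$ is symmetric and log-concave, the functions $t_\alpha$ with $\alpha\ge1/2$ are convex (Meyer and Reisner, 1991; Bobkov, 2010). Thus the depth is an optimal prior for one measurement.

**Example 2** Let $s_1$ have a density $p_1$ that is not symmetric about any point, such as an unequal mixture of two distinct unit-variance gaussians. Let the other components be independent standard gaussians. Then (4) holds for every $k$.

Indeed, suppose the point $z$ of Theorem 2 exists. Flats parallel to the coordinate axes show that $z_j=0$ for $j\ge2$. Now take the flat through $z$ spanned by $e_1+\lambda e_2$ and $d-1$ further coordinate vectors. It gives $\int t\,p_1(z_1+t)e^{-\lambda^2t^2/2}dt=0$ for every $\lambda$. By uniqueness of Laplace transforms, $p_1$ is symmetric about $z_1$, a contradiction.

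**Example 3** Let the components be independent with a common even, nongaussian density $p_1$, as in sparse coding. Then (4) holds for every $k\ge2$.

Indeed, Appendix D shows that any two floating ellipsoids are nested. Here they would therefore be invariant under permutations and sign changes of the coordinates, so they would be spheres. It also shows that $\int_F|x-M(F)|^2p(x)\,dx$ is the same for parallel flats tangent to one of them. Hence $p_1(x_1)\cdots p_1(x_k)$ would be rotation invariant, which forces $p_1$ to be gaussian.

## 5 Conclusion

For incomplete signals, there is often no optimal prior to approximate. The optimal error can still be approached, at a cost in complexity that is exponential in $\varepsilon^{-(n-k)}$. The only exceptions are the distributions described by Theorem 2.

Our analysis is for fixed dimension and noise-free measurements. The rate is sharp for the quantiles of the error. For its mean square, where rare large errors matter, we have proven only the lower bound.

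## A Properties of the posterior mean

Let $dF$ be the motion-invariant measure on flats. The distribution $P$ has a positive continuous density with respect to $dF$. The densities of $As$ are bounded uniformly in $A$.

After a rotation, write points as $(y,t)\in\mathbb R^k\times\mathbb R^d$. The flats near a given one are then

$$F(a,b)=\{(b+at,\,t):t\in\mathbb R^d\},\qquad a\in\mathbb R^{k\times d},\ b\in\mathbb R^k. \tag{5}$$

Let $R_0,R_1,R_2$ be the integrals of $1$, $t$ and $tt^T$ against $p(b+at,t)\,dt$. With $m=R_1/R_0$ we have $M=(b+am,m)$.

For a single gaussian these integrals are explicit. They extend holomorphically to a complex neighbourhood of $(a,b)$, uniformly over a compact set of means and covariances. Hence they are real analytic for $p$, and so is $M$.

Let $\Omega$ be the open set of flats where the differential of $M$ has rank $n$. Call a point $x$ *regular* if $M^{-1}(x)\subset\Omega$. Near any flat in $\Omega$ there are coordinates $(x,\zeta)$ in which $M=x$. In such coordinates, $J(x,\zeta)$ denotes a smooth $n\times d$ matrix whose columns span the direction of the flat.

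**Lemma 1**

*(a) $M$ is proper and onto. The set $\Omega$ has full measure, and preimages of null sets under $M$ are null. The regular points form an open set of full measure.*

*(b) For any Borel set $K$, almost every $F$ with $M(F)\in K$ meets $K$ in positive $d$-dimensional measure.*

*Proof.* (a) Properness follows from $M(F)\in F$.

Given $x$, take a $(d+1)$-dimensional affine subspace through $x$. Within it, integrate $p$ over the half-space $\{x':a^T(x'-x)\le0\}$, where $|a|=1$. The gradient of this integral on the sphere is

$$-\int_{F_a}(x'-x)\,p(x')\,dx', \tag{6}$$

where $F_a$ is the bounding flat. At a maximum, $M(F_a)=x$. So $M$ is onto.

By Sard's theorem almost every point is regular, so $\Omega$ is nonempty. By analyticity it has full measure, which gives the statement on null sets. The regular points form an open set by properness.

(b) For small $u$, the map $x\mapsto x+J(x,\zeta)u$ is a diffeomorphism close to the identity. Hence $1_K(x+Ju)\to1_K(x)$ locally in $L^1$ as $u\to0$. If (b) failed on a set of flats of positive measure, Fubini's theorem would give, for almost every $u$, that $1_K(x+Ju)=0$ and $1_K(x)=1$ almost everywhere on that set. This is a contradiction. ∎

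## B Proof of Theorem 1(a)

The distance between two directions is the operator norm of the difference of their orthogonal projections. The *shadow* of a set $S$ in the direction $E=\ker A$ is the $k$-dimensional volume of $AS$. Balls are closed.

### B.1 A single blind

**Lemma 2** *There is $C_0=C_0(n)\ge4$ with the following property. Let $0<w\le1/C_0$ and $0<\eta\le1/4$. Then there is $\theta\in(0,1/2]$ with $\log(1/\theta)\le C_0\eta^{-1}\log(1/w)$, and for each direction $E_0$ there is a set $Z\subset B(0,C_0)$ of at most $C_0\theta^{-k}$ points, such that:*

*(i) every flat that meets $B(0,1)$ and has direction within $w$ of $E_0$ meets $Z+B(0,\theta)$;*

*(ii) if $\operatorname{dist}(E,E_0)\ge C_0w$ and $\lambda\ge1$, the shadow of $Z+B(0,\lambda\theta)$ in direction $E$ is at most $C_0\lambda^k\eta$.*

*Proof.* Take $E_0=\{y=0\}$. We use maximum norms on $\mathbb R^k$ and $\mathbb R^d$, and the induced matrix norms. Constants in this proof depend only on $n$. For $C_0$ large, the flats in (i) have the form (5) with $\|b\|\le2$ and $\|a\|\le\omega:=C_1w$.

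*Construction.* Let $U=\operatorname{arsinh}(1/(2\omega))$. Define a path $Y(v)$ of $d\times k$ matrices, $0\le v\le4kdU$, as follows. For each pair $(i,l)$ in turn, $Y=\sinh(u)\,e_le_i^T$, where $u$ moves at unit speed from $0$ to $U$, then to $-U$, and back to $0$. Put $Y(v)=0$ afterwards.

The path has length $2kd/\omega$, and satisfies $\|Y\|\le1/(2\omega)$ and $\|Y'\|\le1+\|Y\|$. By Gronwall's inequality,

$$\|Y(v)-Y(v')\|\le(1+\|Y(v')\|)\,(e^{|v-v'|}-1). \tag{7}$$

Let $j_0=\lceil4kdU/\eta\rceil$, $Y_j=Y(j\eta)$ and $G_jy=(y,Y_jy)$. Define

$$r_0=2,\qquad r_{j+1}=\tfrac12r_j\,(1+2\omega\|Y_{j+1}-Y_j\|).$$

The length of the path gives $r_j\le2e^{4kd}2^{-j}$. Consider the Minkowski sums

$$S_j=\sum_{i<j}G_i\{-r_i/2,\,r_i/2\}^k+G_j[-r_j,r_j]^k,\qquad S=S_{j_0}.$$

By (7), $\|Y_j\|\le e^{j/4}$. Since $e^{1/4}<2$, the set $S$ lies in a ball of bounded radius. It is a union of $2^{kj_0}$ cubes of dimension $k$ and side at most $C2^{-j_0}$, because $Y_{j_0}=0$.

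Put $\theta=\eta2^{-j_0}$ and let $Z\subset S$ be a $\theta$-net with at most $C\theta^{-k}$ points. The bound on $\log(1/\theta)$ follows from the definition of $j_0$.

*Proof of (i).* Let $T_j=I-aY_j$. Then $\|T_j^{-1}\|\le2$, so $\|T_{j+1}^{-1}T_j\|\le1+2\omega\|Y_{j+1}-Y_j\|$. Splitting a cube into $2^k$ equal cubes, we obtain

$$T_j[-r_j,r_j]^k\subset T_j\{-r_j/2,\,r_j/2\}^k+T_{j+1}[-r_{j+1},r_{j+1}]^k.$$

Thus the image of $S_j$ under $(y,t)\mapsto y-at$ increases with $j$. It contains $b$ for $j=0$, so $F(a,b)$ meets $S$.

*Proof of (ii).* Write $A=(A_1,A_2)$ in the coordinates $(y,t)$. The Euclidean operator norm of $A_2$ is $\operatorname{dist}(E,E_0)$. We claim that the path contains a point $Y_*=Y(v_*)$ such that

$$T_*=A_1+A_2Y_*\text{ is singular},\qquad\|A_2\|(1+\|Y_*\|)\le C.$$

If $A_1$ is singular, take $v_*=0$. Otherwise let $\gamma$ be an entry of $A_1^{-1}A_2$ of largest modulus, in position $(i,l)$. Then $\|A_2\|\le C|\gamma|$, so $|\gamma|\ge2\omega$ if $C_0$ is large. The matrix $Y_*=-\gamma^{-1}e_le_i^T$ lies on the path and has both properties.

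Let $j=\lceil v_*/\eta\rceil$. For $i\ge j$, (7) gives

$$\|AG_i-T_*\|\le C\eta\,(i-j+1)\,e^{(i-j+1)/4}.$$

The set $S$ is covered by $2^{kj}$ translates of $\sum_{i=j}^{j_0}G_i[-r_i,r_i]^k$. The image of this sum under $A$ lies within $C\eta2^{-j}$ of $T_*[-C2^{-j},C2^{-j}]^k$. The latter set has diameter at most $C2^{-j}$ and lies in a hyperplane of $\mathbb R^k$.

Since $\theta\le\eta2^{-j}$, each translate enlarged by $\lambda\theta$ has shadow at most $C\lambda^k\eta2^{-kj}$. Summing over the translates proves (ii). ∎

### B.2 A tree of blinds

Put $\Lambda=4C_0^2$.

**Lemma 3** *Let $w=\Lambda^{-\ell_0}$ for an integer $\ell_0\ge1$, and let $0<\eta\le w/4$. There are a $w$-net $\mathcal N$ of directions, a radius $\varrho\le1$ with $\log(1/\varrho)\le C/\eta$, and finite sets $Z_\nu\subset B(0,2C_0)$ for $\nu\in\mathcal N$, such that:*

*(i) every flat that meets $B(0,1)$ and has direction within $w$ of $\nu$ meets $Z_\nu+B(0,\varrho)$;*

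*(ii) for every $E$ and $\tau\ge2C_0w$, the union of the sets $Z_\nu+B(0,2\varrho)$ with $\operatorname{dist}(\nu,E)\ge\tau$ has shadow at most $C\eta\tau^{-1/2}$ in direction $E$.*

*Here $C$ depends only on $n$.*

*Proof.* For $1\le\ell\le\ell_0$, let $\mathcal N_\ell$ be a maximal $\Lambda^{-\ell}$-separated set of directions, and put $\mathcal N=\mathcal N_{\ell_0}$. Attach $\mathcal N_1$ to a root. For $\ell\ge2$, attach each node of $\mathcal N_\ell$ to a parent in $\mathcal N_{\ell-1}$ within distance $\Lambda^{-(\ell-1)}$. A direction within $w$ of a leaf is then within $2\Lambda^{-\ell}$ of the leaf's ancestor at level $\ell$.

Assign the unit ball to the root. For a node $\nu$ at level $\ell$, replace every ball of its parent by a translated and rescaled copy of the balls in Lemma 2. We use $E_0=\nu$, with $2\Lambda^{-\ell}$ in place of $w$ and $2^\ell\eta\le1/4$ in place of $\eta$.

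The balls at level $\ell$ have a common radius $\varrho_\ell$, and each node has at most $C_0^\ell\varrho_\ell^{-k}$ of them. Let $Z_\nu$ be the set of centres at a leaf $\nu$, and let $\varrho=\varrho_{\ell_0}$. Then

$$\log(1/\varrho)\le C\sum_\ell\ell\,2^{-\ell}/\eta\le C/\eta,$$

and (i) follows by induction on the level.

All descendants of a ball at level $\ell$, even with doubled radius, lie within $(2C_0+2)\varrho_\ell$ of its centre. Call a node $\nu$ at level $\ell$ *hidden* if $\operatorname{dist}(\nu,E)\ge2C_0\Lambda^{-\ell}$. Apply Lemma 2(ii) to each ball of its parent. It shows that all the leaves below a hidden node together have shadow at most

$$C\,C_0^{\ell}\,2^\ell\eta=C\Lambda^{\ell/2}\eta.$$

Every leaf in (ii) is hidden. Consider the first hidden node on its path from the root, say at level $\ell$. Either $\ell=1$ or the parent of this node is not hidden. In both cases the node and the leaf are within $C\Lambda^{-\ell}$ of $E$. So there are boundedly many such nodes at each level, and $\Lambda^\ell\le C/\tau$. Summing over these levels gives (ii). ∎

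### B.3 Construction of the prior

Constants may now depend on $p$ and $\beta$. Since $\mathbb E|M(F)|\le\mathbb E|s|$, we can choose $R$ such that $P_A(|M|>R)\le\beta/2$ for all $A$. The function

$$\Delta(z,E)=|M(z+E)-z|$$

is Lipschitz in $(z,E)$ on $|z|\le R+1$.

Take a small $w=\Lambda^{-\ell_0}$, put $\eta=c_1w^d$ with $c_1\le1/4$, and apply Lemma 3. Put $r=w\varrho$. Let $z$ range over a maximal $w$-separated subset of $B(0,R)$, and define

$$\Sigma_z=\bigcup_{\nu:\ \Delta(z,\nu)\le C_2w}\big(z+wZ_\nu+B(0,r)\big),\qquad\Sigma=\bigcup_z\Sigma_z.$$

A superscript $+$ will denote the $r$-neighbourhood of a set.

*Every flat with $|M(F)|\le R$ meets $\Sigma$.* Choose $z$ within $w$ of $M(F)$, and $\nu$ within $w$ of the direction of $F$. Then $\Delta(z,\nu)\le C_2w$ if $C_2$ is large, and Lemma 3(i) applies.

*Few flats meet $\Sigma^+$ far from their centroid.* Fix $E=\ker A$ and a large constant $C_3$.

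If $\Delta(z,E)\le C_3w$, every $x\in\Sigma_z^+$ satisfies $|x-M(x+E)|\le Cw$.

If $\Delta(z,E)>C_3w$, every $\nu$ used in $\Sigma_z$ satisfies $\operatorname{dist}(\nu,E)\ge c\Delta(z,E)\ge2C_0w$. By Lemma 3(ii), the shadow of $\Sigma_z^+$ is then at most $C\eta w^k\Delta(z,E)^{-1/2}$.

The set $\{x:\Delta(x,E)\le\tau\}$ meets each flat of direction $E$ in a ball of radius $\tau$. Its volume inside $B(0,R+1)$ is therefore at most $C\tau^d$. By the Lipschitz property, for $\tau\ge w$ at most $C\tau^dw^{-n}$ of the points $z$ have $\Delta(z,E)\le\tau$. So the shadows in the second case add up to at most

$$C\eta\,w^{k-n}\sum_{\text{dyadic }\tau\le C}\tau^{d-1/2}\le C\eta w^{-d}=Cc_1.$$

The density of $As$ is bounded. Hence, for $c_1$ small, the following holds with $P_A$-probability at least $1-\beta$: the flat $F$ meets $\Sigma$, and all of $F\cap\Sigma^+$ lies within $Cw$ of $M(F)$.

*Passing to a polynomial.* Let $R'=2R+2$, so that $\Sigma\subset B(0,R'/2)$. Jackson's theorem states that a Lipschitz function on a cube can be approximated uniformly within $C/j$ by a polynomial of degree $j$. So there is a polynomial $g$ of degree at most $C/r$ with $|g-\operatorname{dist}(\cdot,\Sigma)|\le r/4$ on $B(0,R')$. Put

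$$Q(x)=g(x)^2+r^2|x|^2/R'^2.$$

Then $Q\le5r^2/16$ on $\Sigma$, and $Q\ge9r^2/16$ outside $\Sigma^+$. On a flat that meets $\Sigma$, all minimizers of $Q$ thus lie in $\Sigma^+$. Consequently $P_A(e_q>Cw)\le\beta$.

The degree of $Q$ is at most $C/r\le\exp(C_4w^{-d})$. Taking the smallest $w=\Lambda^{-\ell_0}$ with $\exp(C_4w^{-d})\le N$ proves (3). ∎

## C Proof of Theorem 1(b)

Suppose (4) fails for every $c$. Then there are priors $q_j$ of complexity at most $N_j$, and numbers $\varepsilon_j\to0$, such that

$$P(e_{q_j}>\varepsilon_j)\to0,\qquad\varepsilon_j^d\log N_j\to0. \tag{8}$$

Increasing $N_j$ slowly, we may assume that $N_j\to\infty$. We shall derive condition (ii) of Theorem 2, so that an optimal prior exists.

### C.1 Level sets

Order the points of $\{q_j>0\}$ lexicographically by $(-q_j(x),x_1,\dots,x_n)$. Each flat meeting this set has a first point $\hat s_j(F)$, and by (8) such flats have probability tending to one. The distribution of $\hat s_j$ has no atoms, since the flats through one point form a null set.

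Fix a rational $\kappa\in(0,1)$. Taking quantiles of the $n+1$ coordinates in succession, we obtain for large $j$ an initial segment $K_{j,\kappa}$ of the order with

$$P(F\text{ meets }K_{j,\kappa})=\kappa.$$

This set is described by at most $2N_j+2n$ inequalities of degree at most $N_j$. We use two facts about such sets.

- By effective quantifier elimination (Basu et al., 2006), $AK_{j,\kappa}$ is described by polynomials whose number and degrees are polynomial in $N_j$. Its boundary therefore lies in the zero set of a nonzero polynomial of degree $D\le N_j^{C_5}$, where $C_5=C_5(n)$.
- The $\delta$-neighbourhood of such a zero set has volume at most $C\sum_{i=1}^k(D\delta)^iR^{k-i}$ inside a ball of radius $R\ge1$, for $\delta\le1$ (Wongkew, 1993).

Put $\delta_j=N_j^{-C_5-1}$. The densities of $As$ are uniformly bounded and tight, so

$$P(F\text{ misses }K_{j,\kappa}\text{ but passes within }\delta_j\text{ of it})\to0. \tag{9}$$

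Let $h_{j,\kappa}(F)$ be the indicator that $F$ meets $K_{j,\kappa}$. Along a subsequence, $h_{j,\kappa}\to h_\kappa$ weak-$*$ in $L^\infty$ for every rational $\kappa$. The limits take values in $[0,1]$, increase with $\kappa$, and satisfy $\int h_\kappa\,dP=\kappa$.

By Lemma 1(a), the image of $h_\kappa\,dP$ under $M$ has a density. Let $K_\kappa$ be the set where this density is positive. After changes on null sets, the sets $K_\kappa$ increase with $\kappa$.

### C.2 An energy estimate

**Lemma 4** *We have $h_\kappa(F)=1$ for almost every $F$ that meets $K_\kappa$ in positive $d$-dimensional measure.*

*Proof.* Fix a compact set $U\subset\Omega$. Let $\mu_j$ be the image under $\hat s_j$ of $h_{j,\kappa}\,dF$, restricted to the flats in $U$ with $e_{q_j}\le\varepsilon_j$. This measure is carried by $K_{j,\kappa}$. We claim that for all $x$ and $r>0$,

$$\mu_j(B(x,r))\le Cr^k(r+\varepsilon_j)^d. \tag{10}$$

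Cover $U$ by finitely many charts (5), and write $x=(y_0,t_0)$. A flat contributing to (10) satisfies

$$|b+at_0-y_0|\le Cr,\qquad|m(a,b)-t_0|\le r+\varepsilon_j.$$

Consider the map $(a,b)\mapsto(b+at_0,\ m(a,b))$. Where $m=t_0$, its differential is $(db+da\,m,\ dm)$. This has the same rank as $dM=(db+da\,m+a\,dm,\ dm)$, namely $n$.

By compactness, the map is a submersion with uniform bounds on the part of $U$ where $|m-t_0|$ is below a fixed constant. This proves (10) when $r+\varepsilon_j$ is below that constant. Otherwise the first condition alone gives the bound $Cr^k$, which suffices.

Let $\rho_j$ be the convolution of $\mu_j$ with the uniform density on $B(0,\delta_j)$. It also satisfies (10), and $\rho_j\le C\delta_j^{-d}(\delta_j+\varepsilon_j)^d$. The supports lie in a fixed ball. By (8), $\rho_j$ converges weakly to the density $\rho$ of the image of $1_Uh_\kappa\,dF$ under $M$. This density is bounded, since $U$ is a compact subset of $\Omega$.

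Fix a small $r_0>0$. Treating the ball of radius $\delta_j$ separately and summing (10) over dyadic shells, we get for large $j$

$$\sup_x\int_{|x'-x|<r_0}\frac{\rho_j(x')+\rho(x')}{|x'-x|^k}\,dx'\le C\big(r_0^d+\varepsilon_j^d\log(1/\delta_j)\big). \tag{11}$$

The last term tends to zero by (8).

Write $\mathcal Rg(F)=\int_Fg$. Averaging Lebesgue measure on $E$ over all directions $E$ gives a multiple of $|v|^{-k}dv$. Hence, for bounded $g$ of compact support,

$$\int(\mathcal Rg)^2\,dF=c_{n,k}\iint\frac{g(x)g(x')}{|x-x'|^k}\,dx\,dx'.$$

Apply this to $g=\rho_j-\rho$. With the continuous kernel $\min(|x-x'|^{-k},r_0^{-k})$, the double integral tends to zero by weak convergence. By (11), the remainder has limit superior at most $Cr_0^d$. Letting $r_0\to0$ shows that $\mathcal R\rho_j\to\mathcal R\rho$ in $L^2(dF)$.

The function $(1-h_{j,\kappa})\mathcal R\rho_j$ vanishes except on the flats in (9) that meet a fixed ball. By the Cauchy–Schwarz inequality, its integral tends to zero. Passing to the limit gives

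$$\int(1-h_\kappa)\,\mathcal R\rho\;dF=0.$$

As $U$ increases to $\Omega$, the sets $\{\rho>0\}$ increase to $K_\kappa$ up to a null set. A null set meets almost every flat in a null set, so the lemma follows. ∎

### C.3 The limiting penalty

For almost every $F$ we now have

$$h_\kappa(F)>0\ \Rightarrow\ M(F)\in K_\kappa\ \Rightarrow\ F\cap K_\kappa\text{ has positive measure}\ \Rightarrow\ h_\kappa(F)=1.$$

The first implication holds by the definition of $K_\kappa$, the second by Lemma 1(b), and the third by Lemma 4. So the four statements are equivalent, and $P(M\in K_\kappa)=\kappa$.

Put $Q(x)=\inf\{\kappa:x\in K_\kappa\}$, with $\inf\emptyset=1$. For almost every $F$, the set $F\cap K_\kappa$ is null for all rational $\kappa<Q(M(F))$. Thus $Q\ge Q(M(F))$ almost everywhere on $F$.

Moreover, $Q(M(F))$ is uniformly distributed on $[0,1]$. Since $M$ is continuous and onto, it falls in any given ball with positive probability. Since it also has a density, $Q$ cannot be almost everywhere constant on a ball. This is condition (ii) of Theorem 2. ∎

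## D Proof of Theorem 2

### D.1 Two simple implications

*(i) implies (ii).* Take $Q=-\arctan q$. Suppose $q$ is almost everywhere constant on an open ball. By Lemma 1(a) and Fubini's theorem, almost every flat with centroid in the ball then has other points where $q=q(M(F))$. These flats have positive probability, which contradicts optimality.

*(iii) implies (i).* First let $k=1$. Every hyperplane can be written as $F=\{x:a^Tx=t_\alpha(a)\}$ with $\alpha\ge1/2$. Differentiating $\Pr(a^Ts\le t_\alpha(a))=\alpha$ gives Dupin's identity

$$\nabla t_\alpha(a)=M(F). \tag{12}$$

A point $x$ has depth at least $1-\alpha$ exactly when $a'^Tx\le t_\alpha(a')$ for all $a'$. For $x\in F$, this says that $x$ is a subgradient at $a$ of the convex function $t_\alpha$. By (12), that happens exactly when $x=M(F)$.

So $M(F)$ is the unique deepest point of $F$. The depth is integrable because $p$ has gaussian tails. Also, $t_{1/2}$ is convex and odd, hence linear, and its gradient is the point $z$.

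Now let $k\ge2$. Take $q(x)\propto e^{-\operatorname{diam}S_x}$, where $S_x$ is the ellipsoid through $x$ and $S_z=\{z\}$. This is continuous and integrable. A flat that misses $z$ is tangent to the smallest ellipsoid it meets, so its unique maximizer is $M(F)$. By continuity, $M(F)=z$ for flats through $z$.

In the rest of this appendix we assume (ii) and prove (iii).

### D.2 Flats with a common centroid

Work in coordinates $(x,\zeta)$ on $\Omega$. For a smooth test function $\psi\ge0$, consider

$$\int\psi(x)\,[Q(x+J(x,\zeta)u)-Q(x)]\,dx.$$

A change of variables shows that this is smooth in $(\zeta,u)$ for small $u$. It is nonnegative almost everywhere by (ii), hence everywhere. It vanishes at $u=0$, so its gradient in $u$ vanishes there too. Therefore, for each $\zeta$,

$$J(\cdot,\zeta)^T\nabla Q=0\quad\text{in the sense of distributions.} \tag{13}$$

Smooth vector fields that annihilate $Q$ cannot span $\mathbb R^n$ at any point, because $Q$ would then be constant nearby.

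Let $x$ be regular, and let $T(x)$ be the span of the directions of the flats in $M^{-1}(x)$. By (13), $\dim T(x)\le n-1$. The fibre $M^{-1}(x)$ is a nonempty compact manifold of dimension $k(d+1)-n=d(k-1)$. It lies in the manifold of $d$-dimensional subspaces of $T(x)$, which is connected and has dimension $d(\dim T(x)-d)$. We conclude that

$$T(x)\text{ is a hyperplane, and }\ M(x+E)=x\iff E\subset T(x). \tag{14}$$

Near a regular point, $T$ is spanned by $n-1$ smooth vector fields of the form appearing in (13). Their brackets also annihilate $Q$, so they lie in $T$. By Frobenius' theorem, there is locally a smooth function $\varphi$ whose gradient is nonzero and normal to $T$.

### D.3 One measurement

Let $F=\{x':a^Tx'=t_\alpha(a)\}$ with $|a|=1$ and $\alpha>1/2$, and suppose $x=M(F)$ is regular. By (6) and (14), the function $a'\mapsto\Pr(a'^Ts\le a'^Tx)$ on the sphere has only the critical points $\pm a$. Its values there are $\alpha$ and $1-\alpha$, so its maximum is $\alpha$. This means that

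$$a'^TM(F)\le t_\alpha(a')\quad\text{for all }a',$$

with equality at $a'=a$.

Flats with regular centroid are dense, so the inequality holds for all $a$ and all $\alpha\ge1/2$. Thus $t_\alpha$ is a supremum of linear functions, and is convex.

### D.4 Several measurements: local shape

Let $k\ge2$. We show that the level surfaces of $\varphi$ are pieces of quadrics.

In the chart (5), write $\partial_i=\partial/\partial b_i$ and define

$$X_{ij}=\frac{\partial}{\partial a_{ij}}-m_j\partial_i,\qquad W=R_2-R_0mm^T,\qquad L=\begin{pmatrix}a\\I\end{pmatrix}.$$

The field $X_{ij}$ turns a flat about its centroid. Differentiation under the integral gives $\partial R_0/\partial a_{ij}=\partial_i(R_0m_j)$ and $\partial R_1/\partial a_{ij}=\partial_iR_2\,e_j$. It follows that

$$X_{ij}\log R_0=\partial_im_j,\qquad R_0X_{ij}m=(\partial_iW)e_j,\qquad X_{ij}M=L\,X_{ij}m. \tag{15}$$

Put $\Phi=\varphi\circ M$ and $H=L^T\nabla^2\varphi(M)L$. By (14),

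$$L^T\nabla\varphi(M)=0. \tag{16}$$

Consequently $\nabla_b\Phi=\nabla_y\varphi(M)\ne0$. Applying $X_{ij}$ to (16) and using (15), we get

$$H\,\partial_iW=-R_0\,(\partial_i\Phi)\,I. \tag{17}$$

In particular, $H$ is invertible. By (14), the form $h=\nabla^2\varphi|_T$ is thus nondegenerate on every $d$-dimensional subspace of $T$. It follows that $h$ is definite. Indeed, if $h(u,u)=0$ with $u\ne0$, then $d\le n-2$ allows us to choose such a subspace that contains $u$ and is $h$-orthogonal to $u$.

Let $\xi\in\mathbb R^k$ be orthogonal to $\nabla_b\Phi$, and write $\partial_\xi=\sum_i\xi_i\partial_i$. By (17), for fixed $a$ the matrix $W$ is locally a function of $\Phi$. So is its derivative with respect to $\Phi$, which is $-R_0H^{-1}$. Hence

$$\partial_\xi W=0,\qquad\partial_\xi H=(\partial_\xi\log R_0)\,H. \tag{18}$$

Next take $f\in\mathbb R^d$ and $X=\sum_{ij}\xi_if_jX_{ij}$. By (15) and (18), $XM=0$. These vectors span a space of dimension $d(k-1)$, which is the whole kernel of $dM$.

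Let $g=L^T\nabla^2\varphi\,(\xi,0)$. Then $XH=fg^T+gf^T$. Applying $\partial_\xi$ to (16) gives $\partial_\xi m=-H^{-1}g$. Therefore

$$X\log R_0=-f^TH^{-1}g=-\tfrac12X\log|\det H|.$$

So $\log R_0+\frac12\log|\det H|$ is locally a smooth function $\chi(M)$ of the centroid alone. Combining this with (18) gives

$$\partial_\xi H=\sigma(v)\,H,\qquad\text{where }v=\partial_\xi M,\quad\sigma=\tfrac{2}{d+2}\,d\chi. \tag{19}$$

The vector $v$ lies in $T$ because $\partial_\xi\Phi=0$. By (16), it is $h$-orthogonal to the direction $E$ of the flat. The map $\xi\mapsto v$ is injective, so $v$ ranges over the whole $(k-1)$-dimensional $h$-orthogonal complement of $E$ in $T$. Thus (19) says that

$$\nabla^3\varphi(u,u,v)=\sigma(v)\,h(u,u)$$

for all $u\in E$ and all such $v$.

At a fixed regular point, this holds for an open set of subspaces $E\subset T$, with one linear form $\sigma$. So it holds on an open set of $h$-orthonormal pairs $(u,v)$. By analyticity and the symmetry $v\mapsto-v$, it holds for all such pairs.

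The cubic $\nabla^3\varphi(u,u,u)-3\sigma(u)h(u,u)$ therefore has zero derivative on the unit sphere of $h$. This sphere is connected and the cubic is odd, so the cubic vanishes.

We now use the Maschke–Pick–Berwald theorem (Nomizu and Pinkall, 1988). It states that a connected hypersurface of dimension at least two lies in a quadric if its second fundamental form is nondegenerate and divides its cubic form. For a level surface of $\varphi$, these forms are $h$ and, up to terms divisible by $h$, $\nabla^3\varphi|_T$.

Since $h$ is definite, the level surface through a regular point is part of a surface $S$ that is an ellipsoid, an elliptic paraboloid, or one sheet of a two-sheeted hyperboloid.

### D.5 Several measurements: global shape

The flats tangent to $S$ form a connected analytic manifold $\mathcal T_S$. On an open part of it, $M(F)$ is the point of contact. By analyticity this holds on all of $\mathcal T_S$.

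Let $V(F)=\int_F|x-M(F)|^2p(x)\,dx$. For a fixed direction, $V$ is a linear function of $W$. By (18) and analyticity, $V$ is constant along every smooth path of parallel flats in $\mathcal T_S$.

A paraboloid or hyperboloid has such a path going to infinity. To see this, write it in affine coordinates as $x_1=f(x_2^2+\dots+x_n^2)$. Take the last $d$ coordinate axes as the direction, and move the point of contact in the $(x_1,x_2)$-plane. But $V$ is positive and tends to zero at infinity. So $S$ is a floating ellipsoid.

*Distinct floating ellipsoids are strictly nested.* Let $S$ be any floating ellipsoid, given by $\{\varphi_S=1\}$ with $\varphi_S$ convex and quadratic. Then $\mathcal T_S$ is the compact hypersurface $\{F:\min_F\varphi_S=1\}$. On it the minimizer is $M(F)$, so differentiating the minimum shows that every $X_{ij}$ is tangent to $\mathcal T_S$. A path of flats satisfying

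$$\dot b=-\dot a\,m(a,b) \tag{20}$$

therefore stays in $\mathcal T_S$ if it starts there.

Conversely, any two flats of $\mathcal T_S$ are joined by a piecewise smooth path satisfying (20). Indeed, (20) says that the velocity of the centroid lies in the direction of the flat. This allows us both to turn a flat about its point of contact and to roll it along any curve in $S$.

So two floating ellipsoids with a common tangent flat have the same tangent flats, and coincide. A common tangent hyperplane would contain a common tangent flat, namely one through both points of contact. Hence the support functions of distinct floating ellipsoids never agree, and one lies strictly inside the other.

*They fill the complement of a point.* The floating ellipsoids cover the regular points, which are dense. So there is no smallest one, and their interiors exhaust $\mathbb R^n$. Let $K$ be the intersection of the solid ellipsoids. It is nonempty, compact and convex, and meets none of their surfaces.

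If $x\notin K$, take regular points tending to $x$. Their ellipsoids eventually lie between two fixed ones, so a subsequence converges to a floating ellipsoid through $x$. The same limit, applied to (14), shows that a flat with $M(F)\notin K$ is tangent to the ellipsoid through $M(F)$, and so misses $K$.

In particular, a dense set of flats misses $K$, which forces $\dim K<k$. For $z\in K$, the flats through $z$ that meet $K$ only at $z$ are then dense among all flats through $z$. Each of them has $M(F)\in K$, so $M(F)=z$. By continuity, every flat through $z$ has centroid $z$. Any two points lie on a common flat, so $K=\{z\}$. This proves (iii). ∎

## E Proof of Theorem 3

Let $q$ be the continuous optimal prior of Section D.1, and let $F$ miss $z$. The convex body $K_F=\{q\ge q(M(F))\}$ lies in a ball of some finite radius $R_F$ that is tangent to $F$ at $M(F)$.

This is clear for ellipsoids. For $k=1$, the support function of $K_F$ is the smooth function $t_\alpha$. By (12) and Taylor's formula, unit vectors satisfy

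$$t_\alpha(a')\le a'^TM(F)+R_F(1-a^Ta')$$

for some $R_F$. The right-hand side is the support function of such a ball.

Choose $R$ so that $|M(F)|\le R$ and $R_F\le R$ with probability at least $1-\beta$. Divide $[-R,R]^n$ into closed cubes of side $\delta$. Let $\tilde q(x)$ be the maximum of $q$ over the cubes containing $x$, and zero outside the box. After normalization, $\tilde q$ has complexity at most $C/\delta$.

For the flats just selected, every maximizer $x$ of $\tilde q$ on $F$ has $\tilde q(x)\ge q(M(F))$. So $x$ lies within $\sqrt n\,\delta$ of $K_F$, and

$$|x-M(F)|^2+R_F^2\le(R_F+\sqrt n\,\delta)^2.$$

Hence $e_{\tilde q}(F)\le C\sqrt\delta$. Taking $\delta$ of order $1/N$ proves the theorem. ∎
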